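\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{Approximation Algorithms for Segment Minimization\\ with No Dependence on the Largest Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In segment minimization, a problem from radiation therapy, a non-negative integer matrix must be written as a sum of few matrices, each having a single non-zero value that fills at most one interval of each row. The published approximation factors are logarithmic in the largest entry $h$, or in the largest difference between neighbouring entries. We give deterministic polynomial-time algorithms whose guarantees depend only on the number $d$ of distinct non-zero entries, however large these are and however they are spaced. One uses at most $C\cdot\OPT+2^{d^{o(1)}}$ segments, where $C$ is an absolute constant. Another uses at most $O((\log d)^{1+\varepsilon})\cdot\OPT+d^{O(1)}$ segments, for any fixed $\varepsilon>0$. An absolute constant factor with no additive term can be obtained in time $F(d)$ times a polynomial, for a computable function $F$. The segment-values are taken from a locally decodable code over the rationals. We also prove a converse: every guarantee of this form, measured against the lower bound that we use, yields such a code.
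\end{abstract}

\section{Introduction}

In intensity-modulated radiation therapy (IMRT), the cross-section of a beam is divided into cells, and each cell is prescribed its own dose. The prescription is delivered through a multileaf collimator, which has a pair of metal leaves for each row of cells. One setting of the leaves exposes an interval in every row, and all exposed cells receive the same dose. Since every change of setting prolongs the treatment, one wants to use few settings.

Formally, the input is an $m\times n$ \emph{intensity matrix} $T$ of non-negative integers, written in binary. A \emph{segment} is a matrix whose non-zero entries all equal one positive integer, the \emph{segment-value}, and occupy a possibly empty interval of each row. A \emph{segmentation} of $T$ is a multiset of segments with sum $T$, and $\OPT$ denotes the least size of a segmentation. We call the distinct non-zero entries of $T$ its \emph{levels}. We write $h$ for the largest level and $d$ for the number of levels, so $d\le h$.

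The problem is strongly NP-hard for one row~\cite{baatar}, NP-hard for one column~\cite{collins}, and APX-hard~\cite{bansal}. It can be solved in polynomial time for fixed $h$~\cite{kalinowski,faster}, and a single row can be approximated within $24/13$~\cite{bansal}. For full matrices, Luan, Saia and Young~\cite{luan} obtained factors of about $\log_2h+1$ and $2(\log_2D+1)$, where $D$ is the largest difference between neighbours in a row padded with zeros. The work closest to ours is that of Biedl, Durocher, Hoos, Luan, Saia and Young~\cite{biedl}. They find a segmentation of size at most
\begin{equation}\label{eq:old}
\tfrac{11}{6}\,(\lceil\log_4h\rceil+1)\cdot\OPT+O(\log h),
\end{equation}
and they lower the second factor to about $\frac{24}{13}(\log_2D+1)$. We know of no better published guarantees for full matrices.

All of these algorithms split numbers into digits, and they pay for every digit even when few numbers occur. Indeed, Biedl et al.\ show that splitting $T$ in base $b$ can lose a factor $\Omega(\log_bh)$, and their example has only $b$ levels~\cite[Theorem~3]{biedl}. Matrices with a limited number of unevenly spaced levels arise when computed intensities are clustered before delivery~\cite{baer}. For such matrices one can avoid digits by using one $0/1$-matrix per level, but this gives only the factor $d$.

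\subsection*{Our Contributions}

We remove the magnitude of the entries from both terms of~\eqref{eq:old}. For every matrix with $d\ge2$ levels, each of the following sizes can be achieved deterministically in polynomial time.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
$O((\log d)^{1+\varepsilon})\cdot\OPT+d^{O(1)}$, for fixed $\varepsilon>0$ & Theorem~\ref{thm:poly}(a)\\
$O(\log d/\log\log(d+2))\cdot\OPT+d^{O(\log d)}$ & Theorem~\ref{thm:poly}(b)\\
$C\cdot\OPT+2^{d^{o(1)}}$, with $C$ an absolute constant & Theorem~\ref{thm:const}\\
\hline
\end{tabular}
\end{center}
Since $d\le h$, the last two factors are $o(\log h)$ for all matrices. All three are at most polylogarithmic in $d$, no matter how large $h$ is. We also obtain an absolute constant factor with no additive term, in time $F(d)$ times a fixed polynomial (Corollary~\ref{cor:fpt}).

The improvements are asymptotic. Our constants are large, and our additive terms exceed that of~\eqref{eq:old} unless $d$ is much smaller than $h$. One keeps the earlier guarantees by also running the algorithms of~\cite{biedl} and returning the smallest answer.

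The algorithms have two stages. Section~\ref{sec:rows} cuts the rows into pieces so that only $O(d^3)$ heights occur at each order of magnitude, and so that the largest demands of the rows, summed over all orders of magnitude, are $O(\OPT)$. Section~\ref{sec:codes} lets all heights of one order of magnitude share the same segments. To do so, it encodes the list of heights by a locally decodable code and uses the symbols of the codeword as segment-values. Section~\ref{sec:limit} shows that codes cannot be avoided in any analysis based on our lower bound.

Locally decodable codes were defined by Katz and Trevisan~\cite{katz}. Using them to serve many requests from disjoint sets of symbols is the idea behind the batch codes of Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{ikos}. The two codes we use are rational versions of known ones, credited where they appear. Our contribution is the reduction between segmentation and these codes.

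\section{Rebuilding the Rows}\label{sec:rows}

A \emph{bar} is an interval of one row together with a positive integer \emph{height}. A multiset $X$ of positive integers \emph{serves} a row if the row is a sum of bars whose heights form a sub-multiset of $X$. Collecting, for each element of $X$, the bars that use it gives the row-packing step of~\cite{luan,biedl}.

\begin{observation}\label{obs:pack}
If $X$ serves every row, then $T$ has a segmentation of size at most $|X|$.
\end{observation}

Throughout, rows are padded with a zero at both ends. As in~\cite{luan}, a \emph{marker} is a place where two neighbouring entries differ, and $\rho$ is the largest number of markers in a row. Each marker is an end of a bar, so $\rho\le2\cdot\OPT$. This gives the factor $d$ mentioned above. If the levels are $v_1<\dots<v_d$ and $v_0=0$, then the entries that are at least $v_i$ form at most $\rho/2$ intervals per row, and we cover them by segments of value $v_i-v_{i-1}$. In particular, the case $d=1$ is solved exactly.

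Markers alone cannot give a constant factor, since $\OPT/\rho$ can be of order $\log d$ for arbitrarily large $\rho$~\cite[Lemma~4]{biedl}. The reason is that different rows may need segments of different magnitudes. We therefore begin with a stronger lower bound. We call $\lg y=\lfloor\log_2y\rfloor$ the \emph{scale} of $y$, and we let $J$ be the set of scales of the levels. Thus $|J|\le d$.

\subsection{A budget for each scale}

Fix a row $a(1),\dots,a(n)$, with $a(0)=a(n+1)=0$. For an interval $I\subseteq[1,n]$, let $t(I)$ be its smallest entry, and let $b(I)$ be the larger of the two entries adjacent to $I$. We call $I$ a \emph{slab} if $\delta(I)=t(I)-b(I)$ is positive.

For an integer $\theta\ge0$, the interval $I$ is a maximal interval of $\{p:a(p)>\theta\}$ exactly when $b(I)\le\theta<t(I)$. Hence any two slabs are nested or disjoint, and we have the usual decomposition into level sets,
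\begin{equation}\label{eq:slabs}
a=\sum_{\text{slabs }I}\delta(I)\,\mathbf 1_I .
\end{equation}
If $b(I)>0$, then there is a smallest slab that properly contains $I$, which we call its \emph{parent}. It is the maximal interval $I'$ of $\{p:a(p)\ge b(I)\}$ that contains $I$, so $t(I')=b(I)$.

The \emph{window} of a slab $I$ is the set of integers from $\lg\delta(I)$ to $\lg t(I)$. Roughly speaking, these are the scales at which we may pay for the slab. For $0\le j_1\le j_2\le\lg h$, let $M(j_1,j_2)$ be the largest number of slabs in one row whose windows lie in $[j_1,j_2]$. Define
\[
\Lambda=\min\Bigl\{\,\sum_{j=0}^{\lg h}n_j\ :\ n_j\ge0,\quad \sum_{j=j_1}^{j_2}n_j\ge M(j_1,j_2)\ \text{ for all } j_1\le j_2\Bigr\}.
\]

\begin{lemma}\label{lem:lower}
$\Lambda\le6\cdot\OPT$.
\end{lemma}
\begin{proof}
Let $X^*$ be the multiset of values of an optimal segmentation. We first show that
\begin{equation}\label{eq:M}
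M(j_1,j_2)\le2\sum_{x\in X^*,\ \lg x\le j_2}\min\{1,x/2^{j_1}\}.
\end{equation}
Fix a row, and call a position $p\in[0,n+1]$ \emph{low} if $a(p)<2^{j_2+1}$. Let $I$ be a slab whose window lies in $[j_1,j_2]$. Choose a position $p$ adjacent to $I$ with $a(p)=b(I)$. Since $b(I)<t(I)<2^{j_2+1}$, the position $p$ is low and $I$ contains a low position. Let $p'$ be the one nearest to $p$. Then $p$ and $p'$ are consecutive among the low positions, and
\[
a(p')-a(p)\ge\delta(I)\ge2^{j_1}.
\]
The pair $\{p,p'\}$ determines $I$, because $p$ is its member with the smaller entry, and $I$ is the maximal interval around $p'$ whose entries exceed $a(p)$.

Consider the bars of the optimal segmentation that cover $p'$ but not $p$. Their heights sum to at least $2^{j_1}$, and each height is less than $2^{j_2+1}$. So they contribute at least $1$ to the sum in~\eqref{eq:M}. A bar separates at most two pairs of consecutive low positions, and~\eqref{eq:M} follows.

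Now set $n_j=2\sum_{x\in X^*,\,\lg x\le j}\min\{1,x/2^j\}$. If $\lg x\le j_2$, then $j=\max\{j_1,\lg x\}$ lies in $[j_1,j_2]$, and $x$ contributes $2\min\{1,x/2^{j_1}\}$ to this $n_j$. By~\eqref{eq:M}, the solution is feasible. Each $x$ contributes at most $2(1+x/2^{\lg x})<6$ to its cost.
\end{proof}

\begin{lemma}\label{lem:labels}
In polynomial time we can find non-negative integers $n_j$ $(j\in J)$ with sum $\Lambda$, and for every slab $I$ a label $s(I)\in J$ in its window, such that each row has at most $n_j$ slabs with label $j$.
\end{lemma}
\begin{proof}
The constraint matrix of the linear program is an interval matrix, and hence totally unimodular. So we can compute an integral optimal solution. Create $n_j$ slots of scale $j$. For any set of slabs of one row, the union of their windows splits into maximal integer intervals, and each window lies in one of these. Adding the constraints of these intervals gives Hall's condition. So the slabs of each row can be matched to slots in their windows.

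Finally, move each slot of scale $j$ to the least scale in $J$ that is at least $j$; it exists because $\lg h\in J$. The upper end of every window belongs to $J$, so all labels stay in their windows.
\end{proof}

\subsection{Bars with few heights}

A slab may be much thinner than its label, so the slabs themselves do not fit the budgets. We now replace them by bars that do, while keeping the number of different heights small. Let
\[
u_j=\lceil2^{j-5}\rceil\qquad\text{and}\qquad\kappa_j=\lfloor2^{j-4}\rfloor .
\]
Then $u_j$ divides $\kappa_j$, and $\kappa_j\le2u_j$, with equality if $u_j>1$. For $i<j$ we have $\kappa_i\le\min\{u_j,\kappa_j\}$. For $j\in J$, let $Y_j$ be the set of all numbers
\[
u_j+\bigl((v-v'-\kappa)\bmod u_j\bigr),
\]
where each of $v,v'$ is a level or zero, and $\kappa\in\{0\}\cup\{\kappa_i:i\in J\}$. Thus $u_j\in Y_j\subseteq[u_j,2u_j)$ and $|Y_j|\le(d+1)^3$.

\begin{lemma}\label{lem:bars}
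In polynomial time we can find integers $r_j$ $(j\in J)$ with $\sum_jr_j\le1088\,\Lambda$, and write each row as a sum of bars with labels in $J$, such that each row has at most $r_j$ bars with label $j$, and all of them have heights in $Y_j$.
\end{lemma}
\begin{proof}
Fix a row, labelled as in Lemma~\ref{lem:labels}.

\medskip\noindent{\bf Groups.}
Call a slab $I$ \emph{steep} if $t(I)\ge2b(I)$. Slabs without a parent are steep. The \emph{group} of a steep slab $I_0$ consists of the slabs whose smallest steep superset is $I_0$. By~\eqref{eq:slabs}, it suffices to decompose $g=\sum\delta(I)\mathbf 1_I$ for each group, where the sum is over its members. Fix a group, and put $b_0=b(I_0)$.

Write the members other than $I_0$ as a properly nested sequence of brackets. We call each bracket a \emph{step}. Both steps of $I$ have \emph{label} $s(I)$ and \emph{jump} $\delta(I)$. The steps divide $I_0$ into a sequence of \emph{cells}. Where endpoints coincide a cell contains no column, but we keep it in the sequence. We will construct bars on intervals of cells, and discard those that cover no column.

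The \emph{value} of a cell is $t(I)-b_0$, where $I$ is the innermost member of the group that encloses it. By telescoping along parents, this is the value of $g$ on the columns of the cell. The two cells at a step of $I$ have values $t(I)-b_0$ and $b(I)-b_0$. Here $b(I)\ge t(I_0)\ge2b_0$ and $I$ is not steep, so $b(I)-b_0\ge b(I)/2>t(I)/4$. As $s(I)$ lies in the window of $I$, we obtain:
\begin{equation}\label{eq:step}
\text{at a step with label $j$, the jump is less than $2^{j+1}$ and both values exceed $2^{j-2}$.}
\end{equation}

\medskip\noindent{\bf Blocks.}
We arrange the cells in a tree of \emph{blocks}, as in a Cartesian tree. The root is the sequence of all cells. A block $B$ with one cell is a leaf, and we set $\kappa(B)=0$. For any other block, let $s(B)$ be the largest label of a step inside $B$, and set $\kappa(B)=\kappa_{s(B)}$. Its children are obtained by cutting $B$ at all inner steps with label $s(B)$.

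Let $\mu(B)$ be the least value of a cell of $B$, and let $V(B)$ be the sum of the jumps of its inner steps. Call $B$ \emph{flat} if $V(B)\le\mu(B)$. Leaves are flat, and so are the children of a flat block. Define
\[
c(B)=\begin{cases}\mu(B)-\kappa(B)&\text{if $B$ is flat,}\\0&\text{otherwise.}\end{cases}
\]
The value $y$ of any cell of $B$ satisfies
\begin{align}
&0\le y-c(B)\le2V(B)+\kappa(B),\label{eq:near}\\
&c(B)\ge\mu(B)/2\ge y/4\qquad\text{if $B$ is flat.}\label{eq:flat}
\end{align}
Indeed, $\mu(B)\le y\le\mu(B)+V(B)$. This gives~\eqref{eq:near} in both cases, and it gives $y\le2\mu(B)$ when $B$ is flat. If $B$ is flat and not a leaf, then~\eqref{eq:step} implies $\mu(B)>2^{s(B)-3}\ge2\kappa(B)$, which completes~\eqref{eq:flat}.

For a child $B'$ of $B$, put $\varphi(B')=c(B')-c(B)$. For the root, put $\varphi=c$. On a leaf, $c$ is the value of the cell, so $g=\sum_B\varphi(B)\mathbf 1_B$. It remains to turn these terms into bars.

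\medskip\noindent{\bf The root.}
Let $j=s(I_0)$. The root has $\mu=\delta(I_0)$, which lies in $[2^{j-1},2^{j+1})$ because $I_0$ is steep. If the root is not flat, it needs no bars. Otherwise $u_j\le\varphi<64u_j$ by~\eqref{eq:flat}. We then use one bar of height $u_j+(\varphi\bmod u_j)\in Y_j$, and bars of height $u_j$ for the rest. These are at most $64$ bars, and we give them label $j$.

\medskip\noindent{\bf The children of a block.}
Let $B$ have children $B_1,\dots,B_k$ from left to right, where $k\ge2$. Put $j=s(B)$ and $u=u_j$. We claim that each $\varphi(B_i)$ is zero or at least $u$.
\begin{enumerate}
\item If $B$ is flat, then $\varphi(B_i)=\mu(B_i)-\mu(B)+\kappa_j-\kappa(B_i)$. This is a non-negative integer, and it is at least $u$ if $u>1$.
\item If $B_i$ is flat and $B$ is not, then $\varphi(B_i)=\mu(B_i)-\kappa(B_i)$. Some cell of $B_i$ touches a step with label $j$, so this integer exceeds $2^{j-4}$ by~\eqref{eq:step} and~\eqref{eq:flat}.
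\item If neither is flat, then $\varphi(B_i)=0$.
\end{enumerate}
Each $\mu$ is a level minus $b_0$, and $u$ divides $\kappa_j$. So in all cases $u+(\varphi(B_i)\bmod u)\in Y_j$. We place a bar of this height on each $B_i$ with $\varphi(B_i)>0$. What remains on $B_i$ is $\psi_iu$, where $\psi_i=\max\{0,\lfloor\varphi(B_i)/u\rfloor-1\}$. Horizontal slicing covers this remainder with $\psi_1+\sum_{i<k}\max\{0,\psi_{i+1}-\psi_i\}$ bars of height $u$. All these bars get label $j$.

Let $e_i$ be the jump between $B_i$ and $B_{i+1}$. Applying~\eqref{eq:near} to the first cell of $B$, and to the two cells at this jump, gives
\[
\varphi(B_1)\le2V(B)+2u,\qquad \varphi(B_{i+1})-\varphi(B_i)\le e_i+2V(B_i)+u .
\]
Hence $\psi_1\le2V(B)/u+1$ and $\psi_{i+1}-\psi_i\le(e_i+2V(B_i))/u+2$. Since $\sum_{i<k}(e_i+2V(B_i))\le2V(B)$, the number of bars used for the children of $B$ is at most
\[
4V(B)/u+3k-1\ \le\ 4V(B)/u+5(k-1).
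\]

\medskip\noindent{\bf Counting.}
Fix $j$ and sum over all groups of the row. A slab with label $j$ either is steep and accounts for at most $64$ bars at a root, or has two steps and accounts for $10$ in the terms $5(k-1)$. The blocks with $s(B)=j$ have disjoint sets of inner steps, all with labels at most $j$. By~\eqref{eq:step}, their values $V(B)$ sum to at most $\sum_{i\le j}2n_i2^{i+1}$. As $u_j\ge2^{j-5}$, the row has at most
\[
r_j=\Bigl\lfloor64\,n_j+512\sum_{i\in J,\ i\le j}n_i2^{i-j}\Bigr\rfloor
\]
bars with label $j$. Finally, $\sum_jr_j\le(64+1024)\Lambda$.
\end{proof}

\section{Approximation by Encoding the Heights}\label{sec:codes}

Providing $r_j$ segments for every height in $Y_j$ would lose a factor $|Y_j|$. Instead, we build one pool of values from which each height can be assembled in many disjoint ways.

For $q\ge2$, an \emph{$(N,q,R,L)$-code} is a list of $L$ linear forms in variables $y_1,\dots,y_N$ with rational coefficients, together with $R$ pairwise disjoint \emph{recovery sets} for each $i$. A recovery set for $i$ consists of at most $q$ positions of the list whose forms sum to $y_i$. This is the matching form of a linear locally decodable code. We call the code \emph{tame} if no prime larger than $q$ divides a denominator of a coefficient. We can always decrease $N$ by setting variables to zero.

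The forms may take negative, fractional or very large values, whereas we need positive integers that fit under the bars. We obtain these by evaluating the forms modulo a suitable number.

\begin{lemma}\label{lem:pool}
Suppose we are given a tame $(N,q,R,L)$-code, integers $u\ge1$ and $r\ge0$, and a set $Y\subseteq[u,2u)$ of at most $N$ integers. Then there is a multiset $X$ of positive integers with
\[
|X|\le(L/R+4q)\,r+NL
\]
such that the members of any list of at most $r$ elements of $Y$, repetitions allowed, are the sums of pairwise disjoint parts of $X$. Both $X$ and the parts can be found in time polynomial in $r$, $q$, $\log u$ and the size of the code.
\end{lemma}
\begin{proof}
If $u<2q^2$, take $r$ copies of each power of two below $4q^2$, and use binary expansions. There are at most $3+2\log_2q\le4q$ such powers.

Now let $u\ge2q^2$. We first find an integer $P$ with $u/(2q)<P\le u/q$ all of whose prime factors exceed $q$. By Bertrand's postulate, there is a prime $p\in(q,2q]$. Let $e\ge0$ be the largest integer for which $z=u/(qp^e)$ is at least $2q$. Then $z<4q^2$, and we can search for a prime $p'\in(z/2,z]$, which again exists by Bertrand's postulate. Since $p'>q$, the number $P=p^ep'$ is as required.

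Substitute the elements of $Y$ for the variables, and zero for any spare variables. The denominators are invertible modulo $P$, so each form has a residue in $\{0,\dots,P-1\}$. Let $X$ consist of $\lfloor r/R\rfloor+N$ copies of this list of $L$ residues, with zeros omitted, and of $4qr$ copies of $P$.

Suppose $y_i\in Y$ is requested $k_i$ times, where $\sum_ik_i\le r$. Reserve $\lceil k_i/R\rceil$ copies of the list for $y_i$; there are enough copies. Each request for $y_i$ can now be given its own recovery set in one of these copies. The residues in that set have a sum $\sigma$ with
\[
\sigma\equiv y_i\pmod P\qquad\text{and}\qquad0\le\sigma<qP\le u\le y_i .
\]
So $y_i-\sigma$ is a positive multiple of $P$. It is less than $2u<4qP$, so fewer than $4q$ copies of $P$ complete the request.
\end{proof}

\begin{lemma}\label{lem:combine}
Given $T$ and a tame $(N,q,R,L)$-code with $N=(d+1)^3$, we can find a segmentation of $T$ of size at most
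\[
1088\,(L/R+4q)\,\Lambda+dNL\ \le\ 6528\,(L/R+4q)\cdot\OPT+dNL
\]
in time polynomial in $q$ and the sizes of $T$ and of the code.
\end{lemma}
\begin{proof}
Decompose the rows by Lemma~\ref{lem:bars}. For each $j\in J$, apply Lemma~\ref{lem:pool} to $u_j$, $r_j$ and $Y_j$, obtaining $X_j$. In any one row, the heights of the bars with label $j$ are the sums of disjoint parts of $X_j$. Replace each bar by bars on the same interval, one for each element of its part. This shows that the multiset union of the $X_j$ serves every row. The bound follows from Observation~\ref{obs:pack}, Lemma~\ref{lem:lower} and $|J|\le d$. The time is polynomial because $r_j=O(\OPT)=O(mn)$.
\end{proof}

A long code does not endanger the running time. If $L>mn$, we do not build the code, and we use one segment for each non-zero entry of $T$. This takes fewer than $L$ segments, so the bound of Lemma~\ref{lem:combine} still holds. It therefore suffices to construct codes in time polynomial in $L$. Note that $N\le L$ for every code, since the forms span all the variables. From now on, let $\lambda=3\log_2(d+1)$, so that we need $N\ge2^\lambda$.

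\subsection{Polynomial codes}

Our first code follows the classical recovery of a low-degree polynomial from its values on a line~\cite{beaver}. We store the variables at the directions of the lines, so that an integer box can take the place of a finite field.

\begin{lemma}\label{lem:rm}
For all integers $\nu,\Delta\ge1$ there is a tame code with
\[
N=\tbinom{\nu+\Delta}{\nu},\qquad q=\Delta+1,\qquad R=(\nu\Delta^2)^\nu,\qquad L\le3qR,
\]
and it can be constructed in time polynomial in $L$.
\end{lemma}
\begin{proof}
Index the variables by the vectors $w\in\Z_{\ge0}^\nu$ whose coordinate sum $|w|$ is at most $\Delta$. The polynomial
\[
p_w(z)=\binom{\Delta-z_1-\dots-z_\nu}{\Delta-|w|}\prod_{k=1}^\nu\binom{z_k}{w_k}
\]
is a product of $\Delta$ integer affine factors, divided by factorials of numbers that are at most $\Delta$. At an index vector $w'$ it vanishes unless $w'\ge w$ coordinatewise and $|w'|\le|w|$, that is, unless $w'=w$. Also $p_w(w)=1$.

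Let $G(z,\tau)=\tau^\Delta\sum_wy_w\,p_w(z/\tau)$. This is a homogeneous polynomial of degree $\Delta$ in $(z,\tau)$, and $G(w,1)=y_w$. For fixed $z$ and $w$, the polynomial $\tau\mapsto G(z+\tau w,\tau)$ has degree at most $\Delta$, and its coefficient of $\tau^\Delta$ is $G(w,1)$. Taking the $\Delta$th finite difference gives
\begin{equation}\label{eq:diff}
\sum_{\tau=0}^\Delta\frac{(-1)^{\Delta-\tau}}{\tau!\,(\Delta-\tau)!}\,G(z+\tau w,\tau)=y_w .
\end{equation}

The positions of the code are the pairs $(z,\tau)$ with $z\in\{0,\dots,(\nu+1)\Delta^2-1\}^\nu$ and $\tau\in\{0,\dots,\Delta\}$. Position $(z,\tau)$ holds the form $(-1)^{\Delta-\tau}G(z,\tau)/(\tau!\,(\Delta-\tau)!)$. No prime larger than $\Delta$ divides a denominator. For each $z\in\{0,\dots,\nu\Delta^2-1\}^\nu$, the positions $(z+\tau w,\tau)$ with $0\le\tau\le\Delta$ form a recovery set for $w$, by~\eqref{eq:diff}. For fixed $w$, different $z$ give disjoint sets. Finally, $L=(1+1/\nu)^\nu qR\le3qR$, and each coefficient can be computed from the product formula for $p_w$.
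\end{proof}

\begin{theorem}\label{thm:poly}
There are deterministic polynomial-time algorithms that, for any intensity matrix with $d\ge2$ levels, find a segmentation of size at most
\begin{enumerate}
\item[(a)] $O((\log d)^{1+\varepsilon})\cdot\OPT+d^{O(1)}$, where $\varepsilon>0$ is fixed and the implied constants depend only on $\varepsilon$;
\item[(b)] $O(\log d/\log\log(d+2))\cdot\OPT+d^{O(\log d)}$, with absolute implied constants.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the code of Lemma~\ref{lem:rm} in Lemma~\ref{lem:combine}. The factor of $\OPT$ is $O(\Delta)$, and $\log L=O(\nu\log(2\nu\Delta))$.

For (a), take $\nu=\lceil\lambda/(\varepsilon\log_2\lambda)\rceil$ and $\Delta=\nu\lceil\lambda^\varepsilon\rceil$. Then $N\ge(\Delta/\nu)^\nu\ge2^\lambda$. For fixed $\varepsilon$ we have $\Delta=O(\lambda^{1+\varepsilon})$ and $\log L=O(\lambda)$.

For (b), take $\Delta=\lceil\lambda/\log_2\lambda\rceil$ and $\nu=\Delta\lceil\lambda\rceil$. Then $N\ge(\nu/\Delta)^\Delta\ge2^\lambda$ and $\log L=O(\lambda^2)$.
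\end{proof}

\subsection{Matching vector codes}

For a constant factor, both $q$ and $L/R$ must be constant. We achieve this with a matching vector code, following Yekhanin~\cite{yekhanin}, Efremenko~\cite{efremenko}, and Dvir, Gopalan and Yekhanin~\cite{dgy}. The vectors are obtained as in Grolmusz~\cite{grolmusz} from the polynomials of Barrington, Beigel and Rudich~\cite{bbr}. We give the construction in full, because we need rational coefficients and control of their denominators.

\begin{lemma}\label{lem:mv}
For every integer $\ell\ge1$ there is a tame code with $N=2^\ell$, $q=6$, $R=6^\nu$ and $L=36R$, where $\nu\le(\ell+1)^{3\sqrt\ell}$. It can be constructed in time polynomial in $L$.
\end{lemma}
\begin{proof}
Index the variables by $x\in\{0,1\}^\ell$. We first find vectors $U_x,W_x\in\Z_6^\nu$ such that $\langle U_x,W_{x'}\rangle=0$ exactly when $x=x'$.

For $p\in\{2,3\}$, let $Q_p$ be the least power of $p$ that exceeds $\sqrt\ell$, so $Q_p\le3\sqrt\ell$. Let $k$ be the Hamming distance of $x$ and $x'$. Since $k\le\ell<Q_2Q_3$, we have $k=0$ exactly when both $Q_2$ and $Q_3$ divide $k$. Put
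\[
E_p=\sum_{0\le i<Q_p}(-1)^i\binom ki .
\]
By Lucas's theorem, $E_p$ is congruent modulo $p$ to the product of the sums $\sum_{0\le i<p}(-1)^i\binom{k'}{i}$ over the last $\log_pQ_p$ base-$p$ digits $k'$ of $k$. Such a sum is $1$ if $k'=0$, and $0$ otherwise. So $E_p\equiv1\pmod p$ if $Q_p$ divides $k$, and $E_p\equiv0\pmod p$ otherwise. Hence
\[
E=3(1-E_2)+2(1-E_3)
\]
vanishes modulo $6$ exactly when $x=x'$.

For fixed $x$, the number $\binom ki$ is the $i$th elementary symmetric polynomial in $\ell$ terms of the form $x'_t$ or $1-x'_t$. So $E$ is a multilinear integer polynomial in $x'$ of degree less than $3\sqrt\ell$. Let $\nu$ be the number of multilinear monomials of degree less than $3\sqrt\ell$. We take $U_x$ to be the vector of coefficients of this polynomial, and $W_{x'}$ to be the vector of values of the monomials at $x'$, both modulo $6$.

Now define $\chi(c)=2\cos(\pi c/3)$ for $c\in\Z_6$. Its values are integers, and $\chi(0)=2$. Summing sixth roots of unity shows that $\sum_{\tau\in\Z_6}\chi(c+\tau e)=0$ whenever $e\ne0$ in $\Z_6$. The positions of the code are the triples $(z,c,\tau)\in\Z_6^\nu\times\Z_6\times\Z_6$, and such a position holds the form
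\[
\frac1{12}\sum_x\chi\bigl(\langle U_x,z\rangle-c\bigr)\,y_x .
\]
Given $x'$ and $z$, add the forms at the six positions $(z+\tau W_{x'},\langle U_{x'},z\rangle,\tau)$ with $\tau\in\Z_6$. The coefficient of $y_x$ in the sum is
\[
\frac1{12}\sum_{\tau\in\Z_6}\chi\bigl(\langle U_x-U_{x'},z\rangle+\tau\langle U_x,W_{x'}\rangle\bigr),
\]
which is $1$ for $x=x'$ and $0$ otherwise. For fixed $x'$, the $6^\nu$ choices of $z$ give disjoint recovery sets. All denominators divide $12$, so the code is tame.
\end{proof}

\begin{theorem}\label{thm:const}
There are an absolute constant $C$, a computable function $\beta(d)=2^{d^{o(1)}}$, and a deterministic polynomial-time algorithm that, for any intensity matrix with $d$ levels, finds a segmentation of size at most $C\cdot\OPT+\beta(d)$.
\end{theorem}
\begin{proof}
Use the code of Lemma~\ref{lem:mv} with $\ell=\lceil\lambda\rceil$ in Lemma~\ref{lem:combine}. We have $L/R+4q=60$, so we may take $C=60\cdot6528$ and $\beta(d)=d(d+1)^3L$. Here $\log L\le\exp(O(\sqrt\lambda\log\lambda))=d^{o(1)}$.
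\end{proof}

The additive term can be traded for running time.

\begin{corollary}\label{cor:fpt}
For some computable function $F$, segment minimization can be approximated within the absolute constant $2C$ in time $F(d)$ times a fixed polynomial in the input length.
\end{corollary}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:const}, and write $\beta=\beta(d)$. If it uses more than $2\beta$ segments, then $\beta<C\cdot\OPT$, and we are done.

Otherwise $\OPT\le2\beta$, so $\rho\le4\beta$, and we solve the problem exactly. In each row, shorten every run of equal entries to a single entry. This does not change which multisets serve the row. The shortened rows have length at most $4\beta+1$, and their entries take at most $d+1$ values. So the number of distinct ones is bounded in terms of $d$. For each $k\le2\beta$, try all choices of a possibly empty interval for each of $k$ segments in each distinct row. Each choice leaves a system of linear equations in $k$ positive integer unknowns. Lenstra's algorithm~\cite{lenstra} solves an integer program with $k$ variables in time bounded by a computable function of $k$ times a fixed polynomial.
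\end{proof}

\subsection{Even smaller additive terms?}\label{sec:limit}

One would like to combine the factor of Theorem~\ref{thm:const} with the additive term of Theorem~\ref{thm:poly}(a). Both theorems hold with $\Lambda$ in place of $\OPT$. We now show that any bound in terms of $\Lambda$ yields a code, whether or not it comes from an efficient algorithm.

\begin{theorem}\label{thm:converse}
Let $\alpha\ge1$ and $\beta\ge0$. Suppose that every matrix with $d$ levels has a segmentation of size at most $\alpha\Lambda+\beta$. Then there is a $(d,q,R,L)$-code, not necessarily tame, with $q\le3\alpha$, $L/R\le3\alpha$ and $L\le3(\alpha+\beta)$.
\end{theorem}
\begin{proof}
Let $R=\max\{1,\lceil\beta/\alpha\rceil\}$. Choose a power of two $Q>(\lfloor3\alpha R\rfloor+1)!$, and put $v_i=Q^{d+1}+Q^i$ for $1\le i\le d$. Let row $i$ of $T$ be $(v_i,0,v_i,0,\dots)$, with $2R$ copies of $v_i$. The slabs are the single non-zero entries, and all of them have the same one-element window. Thus $\Lambda=2R$, and $T$ has a segmentation of some size
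\[
L\le2\alpha R+\beta\le3\alpha R\le3(\alpha+\beta).
\]
For each non-zero entry, consider the set $S\subseteq\{1,\dots,L\}$ of segments that cover it. No bar crosses a zero, so the $2R$ sets of one row are disjoint. The $R$ smallest of them have at most $L/R\le3\alpha$ elements each.

We claim that there is a linear map from $\Q^L$ to the linear forms in $y_1,\dots,y_d$ that sends $\mathbf 1_S$ to $y_i$ for every set $S$ of row $i$. The images of the $L$ unit vectors are then the required code.

It suffices to show that in every dependency $\sum_Sc_S\mathbf 1_S=0$, the sum $\gamma_i$ of the coefficients belonging to row $i$ is zero for all $i$. The dependencies are spanned by those of minimal support. Such a dependency has at most $L+1$ terms, and by Cramer's rule it can be scaled to have integer coefficients of absolute value at most $L!$. So $|\gamma_i|\le(L+1)!<Q$. Taking the inner product with the vector of segment-values gives $\sum_i\gamma_iv_i=0$. If $i$ were the least index with $\gamma_i\ne0$, then reducing this equation modulo $Q^{i+1}$ would show that $Q$ divides $\gamma_i$, a contradiction.
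\end{proof}

Since $L\ge d$, a bound in terms of $\Lambda$ with factor $o(d)$ must have an additive term. A constant factor with a polynomial additive term would give constant-query locally decodable codes of polynomial length over $\Q$, and we know of no such codes. A recent preprint~\cite{psm} gives locally decodable codes of length $2^{2^{O((\log\log N)^2)}}$ over finite alphabets. We have not determined whether they have tame rational versions.

\section{Conclusion}

Up to an additive term that depends only on the number of levels, segment minimization has a polynomial-time approximation with an absolute constant factor. With a factor polylogarithmic in the number of levels, the additive term is polynomial. The magnitudes of the entries play no part in either guarantee.

We have not optimized the constants or run experiments, and we make no claim about performance on matrices of clinical size. Several questions remain. Is there a polynomial-time approximation scheme for every fixed number of levels? Can a lower bound stronger than $\Lambda$ avoid Theorem~\ref{thm:converse} and give smaller additive terms? Finally, can small codes improve the heuristics that are used after intensities have been clustered?

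\end{document}
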